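# Multi-Server Private Linear Transformation with Joint Privacy: The Large-Field Capacity for Many Servers When $L$ Divides $K-D$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Private Linear Transformation (PLT) problem, $K$ messages are replicated on $N$ non-colluding servers. A user wants $L$ linear combinations of $D$ of the messages, given by a uniformly random Maximum Distance Separable (MDS) matrix, and must hide from each server which $D$ messages are involved. Kazemi and Sprintson bounded the capacity from above and showed that their bound is tight for $L=1$. We treat $2\le L<D$. When $L$ divides $K-D$ and $N$ is at least an explicit threshold depending only on $D$ and $L$, we prove that the capacity tends to $(1+1/N+\dots+1/N^{(K-D)/L})^{-1}$ as the field size grows, which matches their bound. Our protocol is nonlinear: a server returns only the leading digits of one linear combination of the messages. We also prove that for $N\ge2$, $L\ge2$, $D\ge L+2$ and $K-D>L$, linear protocols obey a strictly smaller upper bound, uniformly in the field size and the message length.

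## I. Introduction

### A. Motivation

The PLT problem [2] models a user who applies a linear map, such as a random projection, to a few attributes of a remote dataset and wants to keep the choice of attributes secret. The cost is the amount of downloaded information.

The case $L=D$ is multi-message Private Information Retrieval (PIR), and the case $L=1$ is private computation of a single linear combination. The natural protocols for $1<L<D$ are built from these two cases, and both are wasteful. Retrieving all $D$ messages delivers more than the user asked for. Computing the combinations one by one gives up the saving that comes from making $L$ requests together. We ask whether both losses can be avoided at once.

### B. Previous and Related Work

Write $\Phi(A,n)=(1+A+\dots+A^{n-1})^{-1}$. Sun and Jafar determined the capacities of PIR [4] and of private computation [5]. Banawan and Ulukus [6] determined the capacity of retrieving $D$ of $K$ messages when $K\le 2D$ or $D\mid K$. Heidarzadeh, Esmati and Sprintson [2] showed that single-server PLT with joint privacy has capacity $L/(K-D+L)$.

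The closest works are those of Kazemi and Sprintson [1] and Esmati and Heidarzadeh [3]. Both found the multi-server capacity for $L=1$. Using PIR with private side information [7], both also obtained the upper bound $\Phi(1/N,(K-D+L)/L)$ when $L\mid K-D$, and [1] gives a bound for all parameters. For general $L$, the rate achieved in [3] is $\Phi(1/N,K-D+L)$, and the tightness of the upper bound is left open [3, Remark 2]. Gholami et al. [8] studied the private computation of several combinations from a public list and found its capacity within a factor of two.

Our protocol uses several earlier ideas.

- Saving download through an occasional empty query is due to Tian, Sun and Chen [9].
- Single-combination queries with carefully randomized supports were used for multi-message PIR in [10] and for PIR with private side information in [11].
- Our support distribution is the weight distribution of an MDS code [12, Ch. 11], evaluated at an alphabet size that need not be an integer.
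- Our decoding argument follows the lattice method of Frieze et al. [13] for truncated linear congruences. See also the hidden number problem [14].

### C. Main Contributions

Our main result extends the capacity theorem of [1], [3] from $L=1$ to every $L$ with $2\le L<D$, provided that $L\mid K-D$, that $N\ge N_0(D,L)$, and that the field size tends to infinity. The threshold $N_0$ does not depend on $K$, and no structure beyond the MDS property is required of the coefficient matrix. When $L\nmid K-D$, the same protocol improves the rate of [3] under the same conditions on $N$ and the field.

We also sharpen the upper bound of [1] for linear protocols, for all $N\ge2$, $L\ge2$, $D\ge L+2$ and $K-D>L$. Where both results apply, the capacity can be approached only by nonlinear protocols.

## II. Problem Formulation

### A. Basic Notation

Let $[n]=\{1,\dots,n\}$, let $q$ be a prime, and let $B=S\log_2q$ for an integer $S\ge1$. For $L\le D\le K$, put
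$$c=D-L,\qquad m=K-D,\qquad \theta=\frac{K-D+L}{L}.$$
For a space $\mathcal B$ of vectors or matrices whose entries or rows are indexed by $[K]$, let $\mathcal B[T]$ be the subspace of elements that vanish outside $T\subseteq[K]$. Let $\pi_T$ denote restriction to $T$, and write $\pi_w$ for $\pi_{\{w\}}$.

### B. Setup and Assumptions

We use the model of [1]. Each of $N$ non-colluding servers stores a uniformly random matrix $X\in\mathbb F_q^{K\times S}$, whose rows are the messages. The user has a uniformly random $D$-subset $\mathcal W\subseteq[K]$ and a uniformly random $L\times D$ MDS matrix $V$, and wants $VX_{\mathcal W}$. The variables $X,\mathcal W,V$ are independent. The servers know only the distributions of $\mathcal W$ and $V$.

Let $\overline{\mathcal W}=[K]\setminus\mathcal W$. Let $\mathcal C\subseteq\mathbb F_q^K$ be the row space of $V$, placed on $\mathcal W$ and padded with zeros. Let $\Lambda$ be a $c\times D$ parity-check matrix for $V$, with columns $\lambda_i$, $i\in\mathcal W$, and column submatrices $\Lambda_P$. By the MDS property, $\Lambda_P$ is invertible when $|P|=c$, and $\dim\mathcal C[T]=\max\{|T|-c,0\}$ for $T\subseteq\mathcal W$.

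### C. Privacy and Recoverability Conditions

The user forms queries $Q_1,\dots,Q_N$ from $\mathcal W$, $V$ and private randomness. Server $n$ returns an answer $A_n$ that is a function of $Q_n$ and $X$.

***Recoverability Condition:*** $H(VX_{\mathcal W}\mid A_1,\dots,A_N,Q_1,\dots,Q_N,\mathcal W,V)=0$.

***Privacy Condition:*** For each $n$, the query $Q_n$ is independent of $\mathcal W$.

### D. Problem Statement

A *PLT protocol* satisfies both conditions exactly. Its *rate* is $LB/\sum_nH(A_n)$. It is *linear* if, for each value of $Q_n$, the answer $A_n$ is an $\mathbb F_q$-linear function of the $KS$ entries of $X$.

Let $C_q$ be the supremum of the rates over all protocols and all $S$. As in [2], [3], the *capacity* is $C^{PLT}(N,K,L,D)=\sup_qC_q$. The bound of [1, Theorem 1] states that, for every $q$,
$$C_q\le\overline C\triangleq\left(\sum_{i=0}^{\lfloor\theta\rfloor-1}\frac1{N^i}+\frac{\theta-\lfloor\theta\rfloor}{N^{\lfloor\theta\rfloor}}\right)^{-1}.\tag{1}$$
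We want to know when (1) is tight, and which protocols can approach it.

## III. Main Results

Theorem 1 sharpens (1) for linear protocols, and Theorem 2 gives the capacity. They are proved in Sections IV and V.

**Theorem 1.** *Let $N\ge2$, $L\ge2$, $D\ge L+2$ and $K-D>L$. For every $q$ and $S$, the rate of a linear PLT protocol is at most*
$$\left(\frac1{\overline C}+\frac1{7D^6N^{\theta+2}}\right)^{-1}.$$

**Theorem 2.** *Let $2\le L<D\le K$ and*
$$N\ge N_0(D,L)\triangleq\left(\max\left\{\binom D{L+1},\,2LD\right\}+D-L\right)^L.$$
*Then*
$$\liminf_{q\to\infty}C_q\ge\frac{1-1/N}{1-N^{-\theta}}.\tag{2}$$
*If in addition $L$ divides $K-D$, then*
$$C^{PLT}(N,K,L,D)=\lim_{q\to\infty}C_q=\left(1+\frac1N+\dots+\frac1{N^{(K-D)/L}}\right)^{-1}=\Phi\!\left(\frac1N,\theta\right).$$

The two theorems together give the following.

**Corollary 1.** *Let $L\ge2$, $D\ge L+2$, $K-D\in\{2L,3L,\dots\}$ and $N\ge N_0(D,L)$. Then the supremum of the rates of linear protocols, over all $q$ and $S$, is strictly below the capacity.*

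**Remark 1.** The rate of [3] has the form (2) with $\theta$ replaced by $L\theta$. Its excess over $1-1/N$ is of order $N^{-L\theta}$, whereas the excess in (2) is of order $N^{-\theta}$. When $L\nmid K-D$, the reciprocals of the bounds (1) and (2) differ by less than $N^{-\lfloor\theta\rfloor}$.

**Remark 2.** For every sufficiently large $q$ and every $S\ge1$, our protocol is exactly private and has zero error. Only its rate involves a limit. Like the protocols of [1]–[3], it relies on the assumption that $V$ is random and unknown to the servers.

**Remark 3.** The threshold $N_0$ is large and has not been optimized. For instance, $N_0(3,2)=169$, while Example 1 shows that the capacity formula also holds for $(N,D,L)=(4,3,2)$. Apart from that example, we do not determine the capacity for $N<N_0$. Nor do we determine it for $L\nmid K-D$ or at a fixed $q$.

## IV. Proof of Theorem 1

### A. Converse proof

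We rederive (1) with two slack terms, and then show that linearity prevents both from being small.

Fix a linear protocol. Let $\mathcal A_n\subseteq\mathbb F_q^{K\times S}$ be the space of coefficient matrices of the linear forms determined by the $n$th answer, and let $\mathcal S=\sum_n\mathcal A_n$. Recoverability means that, almost surely, $\mathcal S$ contains the space $\mathcal C\otimes\mathbb F_q^S$ of matrices with all columns in $\mathcal C$.

By privacy, the distribution of $\mathcal A_n$ does not depend on $\mathcal W$. Relabel the messages and the servers by uniformly random permutations. We may then assume that, for every $\mathcal W$ and $n$, the space $\mathcal A_n$ is distributed as one random space $\mathcal A$ whose distribution is invariant under row permutations. The expected total dimension is unchanged.

For random subspaces, define
$$\|\mathcal B\|=\mathbb E[\dim\mathcal B]/S,\qquad\langle\mathcal B:\mathcal B'\rangle=\|\mathcal B+\mathcal B'\|-\|\mathcal B'\|.$$
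The second quantity measures how far $\mathcal B$ is from lying in $\mathcal B'$. It obeys the triangle inequality, and $\langle\sum_i\mathcal B_i:\sum_i\mathcal B_i'\rangle\le\sum_i\langle\mathcal B_i:\mathcal B_i'\rangle$. It does not increase if $\mathcal B$ shrinks, if $\mathcal B'$ grows, or if the same linear map is applied to both.

Put $a=\|\mathcal A\|$. For $|T|=k$, put $f(k)=\|\pi_T\mathcal A\|$ and $d(k)=\|\mathcal A[T]\|=a-f(K-k)$. For $w\in T$ we have $d(k)-d(k-1)=\|\pi_w\mathcal A[T]\|$, which is nondecreasing in $T$. Hence $d$ is convex, with $d(0)=0$. Set
$$\delta=d(D),\qquad g=d(D+1)-d(D),\qquad h=d(D+2)-d(D+1)-g\ge0.$$
Since $H(A_n)\ge H(A_n\mid Q_n)$, the rate is at most $L/(Na)$.

If $P\subseteq\mathcal W$, $|P|=c$ and $T\subseteq\overline{\mathcal W}$, then $\mathcal C\otimes\mathbb F_q^S$ vanishes on $T$ and takes arbitrary values on the $L$ rows in $\mathcal W\setminus P$. Therefore
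$$\|\pi_{(\mathcal W\setminus P)\cup T}\,\mathcal S\|=L+\|\pi_T\mathcal S\|\ge L+f(|T|).\tag{3}$$
It follows that $Nf(L+k)\ge L+f(k)$ for $0\le k\le m$. Likewise, $Nf(k)\ge k$ for $k\le L$. In particular, the slack terms
$$\epsilon_0=Na-L-f(m),\qquad\epsilon_1=Nf(m)-L-f(m-L)$$
are nonnegative. We have $Na=L+\epsilon_0+(L+\epsilon_1+f(m-L))/N$. Bounding $f(m-L)$ by repeated use of the preceding inequalities gives
$$\epsilon\triangleq Na-L/\overline C\ \ge\ \epsilon_0+\epsilon_1/N.\tag{4}$$

Let $\sigma:\bigoplus_n\mathcal A_n\to\mathcal S$ be the summation map on the external direct sum, and let $\mathcal D_T=\sigma^{-1}(\mathcal S[T])$. This space contains $\ker\sigma$ and $\bigoplus_n\mathcal A_n[T]$. For $P$ as above and $Y\subseteq\overline{\mathcal W}$ with $|Y|=L$, (3) gives
$$\|\mathcal D_{Y\cup P}\|\le Na-L-f(m-L)=N\delta+\epsilon_1.$$
Equivalently,
$$\Big\langle\mathcal D_{Y\cup P}:\bigoplus_n\mathcal A_n[Y\cup P]\Big\rangle\le\epsilon_1.\tag{5}$$

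The next lemma uses the fact that the same matrix $V$ acts on all $S$ columns of the database.

**Lemma 1.** *Let $Y$, $J$ and $\{j\}$ be disjoint, with $|Y|=L$ and $|J|=c+1$. Let $P\subseteq J\cup\{j\}$ have size $c$, and let $w\in P\cap J$. Then*
$$\Big\langle\pi_w\mathcal A[Y\cup P]:\sum_{P'\subseteq J,\ |P'|=c}\pi_w\mathcal A[Y\cup P']\Big\rangle\le2D\epsilon_1.$$

*Proof.* The claim concerns only the distribution of $\mathcal A$, so we are free to choose $\mathcal W$. Since $c+2\le D\le K-L$, we can take $\mathcal W\supseteq J\cup\{j\}$ disjoint from $Y$. Put $J'=(J\cup\{j\})\setminus\{w\}$ and $P^*=J\cap J'$. Let $u,u'\in\mathcal C$ have supports $J,J'$. They form a basis of $\mathcal C[J\cup\{j\}]$. Let $\mathcal F$ be the family of the $2c+1$ sets of size $c$ that lie in $J$ or in $J'$.

Take $\alpha\in\mathcal A_1[Y\cup P]$. For each $c$-subset $P'\subseteq\mathcal W$, let $\alpha^{P'}$ be the unique element of $\alpha+\mathcal C\otimes\mathbb F_q^S$ that vanishes on $\mathcal W\setminus P'$. Then $\alpha^{P'}\in\mathcal S[Y\cup P']$ and
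$$\Lambda_{P'}\,\pi_{P'}\alpha^{P'}=\Lambda_P\,\pi_P\alpha.$$
Hence the row space $\mathcal R\subseteq\mathbb F_q^S$ of $\pi_{P'}\alpha^{P'}$ is the same for all $P'$.

For $i\in P^*$, uniqueness gives
$$\alpha^{P^*}-\alpha^{J\setminus\{i\}}=u_i^{-1}\,u\otimes\pi_i\alpha^{P^*}.$$
These differences span $u\otimes\mathcal R$. The same argument with $J'$ produces $u'\otimes\mathcal R$. The matrix $\alpha-\alpha^{P^*}$ has its columns in $\mathcal C[J\cup\{j\}]$ and its rows in $\mathcal R$, so it lies in $u\otimes\mathcal R+u'\otimes\mathcal R$. Thus $\alpha\in\sum_{P'\in\mathcal F}\mathcal S[Y\cup P']$, and therefore
$$(\alpha,0,\dots,0)\in\sum_{P'\in\mathcal F}\mathcal D_{Y\cup P'}.$$

Apply the map $(\alpha_1,\dots,\alpha_N)\mapsto\pi_w\alpha_1$, and use (5) once for each $P'\in\mathcal F$. This gives
$$\Big\langle\pi_w\mathcal A_1[Y\cup P]:\sum_{P'\in\mathcal F}\pi_w\mathcal A_1[Y\cup P']\Big\rangle\le(2c+1)\epsilon_1\le2D\epsilon_1.$$
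The terms with $P'\subseteq J'$ are zero, because $w\notin Y\cup J'$. ∎

For $1\le k\le m$, choose a $c$-subset $P\subseteq\mathcal W$, a $k$-subset $Y\subseteq\overline{\mathcal W}$ and $w\in Y$, and define
$$\tau_k=\big\langle\pi_w\mathcal A[Y\cup P]:\pi_w\mathcal A[\mathcal W\cup\{w\}]\big\rangle.$$
By symmetry, $\tau_k$ does not depend on these choices.

**Lemma 2.** *We have $\tau_L\le2D^2(L-1)\epsilon_1$ and $\tau_{L+1}\le Lh$.*

*Proof.* Call two $(D+1)$-sets $U,U'$ containing $w$ *adjacent* if $U\setminus U'$ is a single element $j$. Put
$$\mathcal E(U)=\sum_{T\subseteq U,\ |T|=D}\pi_w\mathcal A[T]\ \subseteq\ \pi_w\mathcal A[U].$$
We claim that $\langle\mathcal E(U):\mathcal E(U')\rangle\le2D^2\epsilon_1$ for adjacent sets. A term with $w\notin T$ is zero, and a term with $j\notin T$ lies in $\mathcal E(U')$. At most $D$ terms remain. For each of them, choose a $c$-subset $\tilde P\subseteq T$ containing $w$ and $j$, which is possible because $c\ge2$. Lemma 1, applied to $\tilde P$, $\tilde Y=T\setminus\tilde P$ and $J=U'\setminus\tilde Y$, gives $\langle\pi_w\mathcal A[T]:\mathcal E(U')\rangle\le2D\epsilon_1$. This proves the claim.

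If $|Y|=L$, add one element of $\mathcal W\setminus P$ to $Y\cup P$. The resulting set is joined to $\mathcal W\cup\{w\}$ by $L-1$ steps between adjacent sets. The triangle inequality gives the first bound.

For adjacent sets we also have
$$\langle\pi_w\mathcal A[U]:\pi_w\mathcal A[U']\rangle\le\|\pi_w\mathcal A[U\cup U']\|-\|\pi_w\mathcal A[U']\|=h.$$
If $|Y|=L+1$, then $Y\cup P$ is joined to $\mathcal W\cup\{w\}$ by $L$ steps. This gives the second bound. ∎

**Lemma 3.** *For $1\le k\le m$, we have $N\,d(c+k)\le k\,(g+\epsilon_0+N\tau_k)$.*

*Proof.* Take $P$ and $Y$ as in the definition of $\tau_k$, and let $\eta=\|\pi_{\overline{\mathcal W}}\mathcal S\|-f(m)\ge0$. By (3), $\|\mathcal D_P\|=\epsilon_0-\eta$, so $\eta\le\epsilon_0$. For $w\in Y$, the space $\pi_w\mathcal S[\mathcal W\cup\{w\}]$ contains every $\pi_w\mathcal A_n[\mathcal W\cup\{w\}]$, and
$$\|\pi_w\mathcal S[\mathcal W\cup\{w\}]\|=\|\pi_{\overline{\mathcal W}}\mathcal S\|-\|\pi_{\overline{\mathcal W}\setminus\{w\}}\mathcal S\|\le f(m)+\eta-f(m-1)=g+\eta.$$
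Hence $\|\sum_n\pi_w\mathcal A_n[Y\cup P]\|\le g+\eta+N\tau_k$.

The restriction of $\pi_Y\sigma$ to $\bigoplus_n\mathcal A_n[Y\cup P]$ has its kernel inside $\mathcal D_P$. Bounding its image row by row, we obtain
$$N\,d(c+k)\le\epsilon_0-\eta+k(g+\eta+N\tau_k)\le k(g+\epsilon_0+N\tau_k).\qquad∎$$

We now finish the proof of the theorem. The convexity of $d$ and the definitions of $\epsilon_0,\epsilon_1$ give
$$Lg+(L-1)h\le d(D+L)-d(D)=N\delta+\epsilon_1-\epsilon_0.\tag{6}$$
Lemmas 2 and 3 with $k=L$ give $N\delta\le Lg+L\epsilon_0+2NLD^2(L-1)\epsilon_1$. Substitute this in (6), divide by $L-1\ge1$, and use (4):
$$h\le\epsilon_0+\epsilon_1+2NLD^2\epsilon_1\le3N^2LD^2\epsilon.$$

Since $m>L$, we may also take $k=L+1$, which gives
$$N(\delta+g)\le(L+1)(g+\epsilon_0+NLh).$$
By (6), $N\delta\ge Lg+\epsilon_0-\epsilon_1$. Using $L+1\le D-1$, we obtain
$$(N-1)g\le\epsilon_1+L\epsilon_0+NL(L+1)h\le3N^3D^5\epsilon.$$
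By convexity $\delta\le Dg$, so $\delta\le6N^2D^6\epsilon$.

On the other hand, the inequality $N^{-t}\le1-t(1-1/N)$ for $0\le t\le1$ shows that $(1-1/N)/\overline C\le1-N^{-\theta}$. Therefore
$$\delta=L-(N-1)a+\epsilon_0\ge L-(1-1/N)(L/\overline C+\epsilon)\ge LN^{-\theta}-\epsilon.$$
The two bounds on $\delta$ give $\epsilon/L\ge1/(7D^6N^{\theta+2})$. The reciprocal of the rate is at least $Na/L=1/\overline C+\epsilon/L$, which proves Theorem 1. ∎

## V. Proof of Theorem 2

When $\theta$ is an integer, the right side of (2) equals $\overline C=\Phi(1/N,\theta)$. The converse is then (1), so it remains to prove (2).

### A. Achievability proof

The user sends $N$ vectors $\mu_1,\dots,\mu_N$ from one coset of $\mathcal C$, so that the differences of the combinations $\mu_nX$ depend only on the demand. Each server returns roughly a fraction $L/(N-1)$ of the digits of $\mu_nX$. The main task is to give each $\mu_n$ a distribution that is independent of $\mathcal W$ and has mass close to $N^{-\theta}$ at zero.

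Put $z=N^{1/L}$, $x=z-1$ and $y=x-c$. Since $\binom D{L+1}=\binom D{c-1}$, the assumption $N\ge N_0$ says that
$$y+1\ge\max\left\{\binom D{c-1},\,2LD\right\}.\tag{7}$$
Define $\gamma_0,\gamma_1,\dots$ by
$$\sum_{k\ge0}\gamma_kt^k=1+\frac{x\,t^{c+1}}{(1+t)^c(1-xt)}.\tag{8}$$
In an MDS code of redundancy $c$ over an alphabet of size $z$, the number $\gamma_k$ would count the codewords with a given support of size $k$. We need only the following properties.

**Lemma 4.** *We have $\gamma_0=1$, $\gamma_1=\dots=\gamma_c=0$, $\gamma_k>0$ for $k>c$, and $\gamma_{k+1}\ge y\gamma_k$ for $k\ge1$. Moreover, for every $j\ge0$:*

*(i) $\sum_i\binom ci\gamma_{j+i}=x^j$ and $\sum_i\binom Di\gamma_{j+i}=Nx^j$;*

*(ii) $\sum_{i<c}\binom Di\gamma_{j+i}\le x^j$;*

*(iii) $\varphi_j\triangleq1-\gamma_{j+D}\big/\sum_{i>c}\binom Di\gamma_{j+i}\le1/(2L)$.*

*Proof.* Expanding (8) gives the first $c+1$ values and
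$$\gamma_{c+1+k}=x^{k+1}\sum_{i=0}^k(-1)^i\binom{c+i-1}{i}x^{-i}.$$
The absolute values of consecutive terms have ratio at most $c/x<1$, so the alternating sum lies in $[1-c/x,\,1]$. This gives positivity and $\gamma_{k+1}\ge y\gamma_k$.

(i) Multiply (8) by $(1+t)^c$ and compare the coefficients of $t^{j+c}$ to get the first identity. By Vandermonde's identity, the second sum equals $\sum_l\binom Llx^{j+l}=z^Lx^j$.

(ii) Let $a_i=\binom Di-\binom ci$. By (i), the claim is equivalent to $\sum_{i=1}^{c-1}a_i\gamma_{j+i}\le\gamma_{j+c}$, which is trivial for $c=1$. Let $c\ge2$. The number $a_i$ counts the $i$-subsets of $[D]$ not contained in $[c]$. Counting inclusions between such sets gives $(D-i+1)a_{i-1}\le ia_i$, so $a_{i-1}\le(c-1)a_i$ for $i\le c-1$. Hence, by (7),
$$\sum_{i=1}^{c-1}a_i\gamma_{j+i}\le\gamma_{j+c}\,a_{c-1}\sum_{l\ge0}\frac{(c-1)^l}{y^{l+1}}=\gamma_{j+c}\,\frac{\binom D{c-1}-c}{y+1-c}\le\gamma_{j+c}.$$

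(iii) We have $\sum_{i>c}\binom Di\gamma_{j+i}\le(1+1/y)^D\gamma_{j+D}$. Thus $\varphi_j\le1-(1-\frac1{y+1})^D\le D/(y+1)\le1/(2L)$. ∎

From now on $q$ is sufficiently large, and constants in $O(\cdot)$ depend only on $N$ and $K$. Set
$$r=\frac{q^{L/(N-1)}}{\log q},\qquad r'=\frac{q^L}{r^{N-2}}=q^{L/(N-1)}(\log q)^{N-2},\qquad M=\lceil2Nr'\rceil.$$
Since $L<N-1$, we have $1\le r<q/N$.

**Quantized Coset protocol.** The protocol has four steps.

***Step 1 (supports):*** The user forms $Y\subseteq\overline{\mathcal W}$ by including each index independently with probability $x/z$. Let $j=|Y|$.

The user next chooses $P_0\subseteq\mathcal W$. Each set of size $i<c$ is chosen with probability $\gamma_{j+i}/x^j$. With the remaining probability, which is nonnegative by Lemma 4(ii), $P_0$ consists of the $c$ smallest elements of $\mathcal W$. Define
$$\mathcal P=\{P_0\}\cup\{P\subseteq\mathcal W:\ |P|=c,\ P\not\supseteq P_0\}.$$
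Note that $|\mathcal P|\le\binom DL<N$.

The user then makes a list of $N$ subsets of $\mathcal W$, as follows, where $N'=N-|\mathcal P|$.

- Each member of $\mathcal P$ is listed once.
- The user rounds $N'\varphi_j$ up or down at random, preserving its mean. That many places are filled with independent sets $T$ satisfying $c<|T|<D$, drawn with probability proportional to $\gamma_{j+|T|}$.
- All other places are filled with $\mathcal W$.

Let $T_1,\dots,T_N$ be this list in uniformly random order.

***Step 2 (coefficients):*** The user draws $b\in\mathbb F_q^K$ uniformly among the vectors with support $Y\cup P_0$. Independently for each $n$, the user draws $\mu_n$ uniformly from
$$\{\mu\in b+\mathcal C:\ \operatorname{supp}\mu\subseteq Y\cup T_n\}.$$
This set is nonempty because $T_n=P_0$ or $|T_n|\ge c$, and it is a coset of $\mathcal C[T_n]$. Let $\mathcal G$ be the event that both of the following hold.

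- **(G1)** $\operatorname{supp}\mu_n=Y\cup T_n$ for every $n$.
- **(G2)** No nonzero $k\in\mathbb Z^N$ with $\sum_nk_n=0$ and $\|k\|_\infty\le Nr$ satisfies $\sum_nk_n\mu_n=0$ in $\mathbb F_q^K$.

***Step 3 (queries):*** With probabilities taken over both $V$ and the user's randomness, define
$$\xi=1-\mathbb P(\mathcal G\mid\mathcal W),\qquad\kappa=1-(1-\xi)^2,\qquad\nu_{\mathcal W}(\mu)=\mathbb P(\mu_n=\mu,\ \mathcal G\mid\mathcal W).$$
By symmetry, $\xi$ does not depend on $\mathcal W$, and $\nu_{\mathcal W}$ does not depend on $n$. For a vector $\mu$ of weight $i$, let $p(\mu)=\gamma_iN^{-\theta}(q-1)^{-i}$.

If $\mathcal G$ holds and an independent coin with success probability $1-\xi$ succeeds, the user sends $Q_n=\mu_n$ for every $n$. We call this the *main mode*.

Otherwise, which happens with probability $\kappa$, the user sends a special symbol $\star$ to a uniformly random server. Each other server receives a vector drawn from
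$$\rho_{\mathcal W}=\frac{(1-\kappa/N)\,p-(1-\xi)\,\nu_{\mathcal W}}{\kappa\,(1-1/N)}.\tag{9}$$
The proof of Lemma 7 shows that (9) is a probability distribution.

***Step 4 (answers):*** A server that receives $\star$ returns $X$. A server that receives the zero vector returns nothing. A server that receives $\mu\ne0$ represents each of the $S$ entries of $\mu X$ by an integer $v\in\{0,\dots,q-1\}$ and returns $\lfloor Mv/q\rfloor$.

**Example 1.** Let $N=4$, $D=3$, $L=2$ and $\mathcal W=\{1,2,3\}$. Although $N<N_0$, a simple form of Step 1 works. Here $z=2$, and $\gamma_k$ is $1$ for even $k$ and $0$ for odd $k$. The set $Y$ is a uniformly random subset of $\overline{\mathcal W}$, and the user takes:

| Size of $Y$ | $P_0$ | List of supports |
|---|---|---|
| even | $\emptyset$ | $\emptyset,\ \{1,2\},\ \{1,3\},\ \{2,3\}$ |
| odd | $\{1\}$ | $\{1\},\ \{2\},\ \{3\},\ \{1,2,3\}$ |

Each $Y\cup T_n$ is then a uniformly random subset of $[K]$ of even size, which is property (10) below.

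Condition (G1) fails with probability $O(1/q)$. When it holds, a relation violating (G2) must involve all three pairs in the even case, and the set $\{1,2,3\}$ in the odd case. For each fixed $k$ of this kind, $\sum_nk_n\mu_n$ is uniform on $\mathcal C$. Hence $\xi=O(1/q+r^3/q^2)\to0$.

The proof of Lemma 7 needs only (10) and $\xi\to0$, so the capacity is $\Phi(1/4,(K-1)/2)$ for every odd $K\ge3$. For $K=7$ it is $16/21\approx0.762$, while the rate of [3] is $1024/1365\approx0.750$.

**Lemma 5.** *For every $\mathcal W$, every $n$ and every $U\subseteq[K]$,*
$$\mathbb P(Y\cup T_n=U\mid\mathcal W)=\gamma_{|U|}N^{-\theta}.\tag{10}$$
*Moreover, at most $1+(N-1)/L$ of the sets $T_n$ differ from $\mathcal W$.*

*Proof.* Condition on $Y$. We show that each $T\subseteq\mathcal W$ occurs in the list $\gamma_{j+|T|}/x^j$ times on average.

For $|T|<c$, this is the probability that $P_0=T$.

A set $T$ of size $c$ occurs once, unless $P_0$ is a proper subset of $T$, in which case it does not occur. By Lemma 4(i), its mean count is $1-\sum_{i<c}\binom ci\gamma_{j+i}/x^j=\gamma_{j+c}/x^j$.

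These two cases and Lemma 4(i) give $\mathbb E[N']=\sum_{i>c}\binom Di\gamma_{j+i}/x^j$. On average, the $N'$ places are divided among the sets with $|T|>c$ in proportion to $\gamma_{j+|T|}$. This settles the remaining case.

The set $Y$ has probability $x^j/z^m$, and the list is shuffled. So the pair $(Y,T_n)$ takes a given value $(Y,T)$ with probability $\gamma_{j+|T|}/(Nz^m)$. Since $Nz^m=N^\theta$, this proves (10).

By Lemma 4(iii), at most $\binom DL+1+N/(2L)$ entries of the list differ from $\mathcal W$. This is at most $1+(N-1)/L$, because $N\ge(2LD)^L\ge2L\binom DL+2$. ∎

**Lemma 6.** *We have $\xi=O(1/\log q)$.*

*Proof.* Condition on $\mathcal W$ and on all the sets chosen in Step 1. The code $\mathcal C$ is uniform among the MDS codes of dimension $L$ on $\mathcal W$. We may therefore generate $(\mathcal C,b)$ by drawing $\Lambda$ and $(b_i)_{i\in Y\cup P_0}$ with independent uniform entries, and conditioning on all maximal minors and all these $b_i$ being nonzero.

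By the Schwartz–Zippel lemma [15], a nonzero polynomial of degree $e$ vanishes at a uniform point with probability at most $e/q$. The conditioning event thus has probability $1-O(1/q)$. Consequently, every nonzero polynomial in $(\Lambda,b)$ of degree $O(1)$ still vanishes with probability $O(1/q)$.

If $T_n=P_0$, then $\mu_n=b$. If $T_n=P\in\mathcal P\setminus\{P_0\}$, then Cramer's rule gives
$$\mu_{n,i}=\frac{\sum_{l\in P_0}b_l\det\Lambda_P^{\,i\to l}}{\det\Lambda_P}\qquad(i\in P),\tag{11}$$
where $\Lambda_P^{\,i\to l}$ is $\Lambda_P$ with $\lambda_i$ replaced by $\lambda_l$. The maximal minors of a matrix of indeterminates are irreducible and pairwise non-proportional. There is some $l\in P_0\setminus P$, and the coefficient of $b_l$ in the numerator is, up to sign, a maximal minor other than $\det\Lambda_P$. So the numerator of (11) is not divisible by $\det\Lambda_P$. In particular, it is a nonzero polynomial.

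If $|T_n|>c$, each coordinate of $\mu_n$ in $T_n$ is uniform on $\mathbb F_q$. Together with the preceding paragraph, this shows that (G1) fails with probability $O(1/q)$.

For (G2), consider a nonzero integer vector $k$ with sum zero and $\|k\|_\infty\le Nr$. It has $s\ge2$ nonzero entries, all of which remain nonzero modulo $q$. For each $s$ there are $O(r^{s-1})$ such vectors.

*Case 1: some $n$ has $k_n\ne0$ and $T_n=\mathcal W$.* Given $\mathcal C$, $b$ and the other vectors, $\mu_n$ is uniform on a set of size $q^L$. The relation $\sum_nk_n\mu_n=0$ therefore has probability at most $q^{-L}$. The total contribution of this case is $O(r^{N-1}q^{-L})=O(1/\log q)$.

*Case 2: there is no such $n$.* By Lemma 5, $s-1\le(N-1)/L$, so this case contains $O(r^{(N-1)/L})=O(q/\log q)$ vectors. It suffices to show that each gives a relation with probability $O(1/q)$.

If some $n$ has $k_n\ne0$ and $|T_n|>c$, this holds because $\mu_n$ is conditionally uniform on at least $q$ points. Otherwise, the sets $T_n$ with $k_n\ne0$ are distinct members of $\mathcal P$. Since $s\ge2$, one of them is some $P\ne P_0$. For $i\in P$, the $i$th coordinate of $\sum_nk_n\mu_n$ is a sum of rational functions of $(\Lambda,b)$. By (11), exactly one summand has the factor $\det\Lambda_P$ in its reduced denominator. The sum is therefore a nonzero rational function of degree $O(1)$, and it vanishes with probability $O(1/q)$. ∎

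**Lemma 7.** *For all sufficiently large $q$, the Quantized Coset protocol is a PLT protocol. Its rate is at least $\frac{1-1/N}{1-N^{-\theta}}-o(1)$ as $q\to\infty$.*

*Proof. Privacy.* By (10), $p$ is a probability distribution. For $t\in(\mathbb F_q^\times)^K$, multiply coordinate $i$ of $b$ and of every $\mu_n$ by $t_i$, and scale the columns of $V$ accordingly. Since $V$ is uniform among MDS matrices, this operation preserves the joint distribution. It also preserves $\mathcal G$. Hence $\nu_{\mathcal W}(\mu)$ depends only on the support of $\mu$.

By (G1) and (10), the vectors with support $U$ have total $\nu_{\mathcal W}$-mass at most $\gamma_{|U|}N^{-\theta}$. Thus $\nu_{\mathcal W}\le p$ pointwise. Since $\kappa/N\le2\xi/N\le\xi$, the numerator of (9) is nonnegative. Its total mass is $(1-\kappa/N)-(1-\kappa)=\kappa(1-1/N)$. So (9) is a probability distribution whenever $\kappa>0$, and it is never used if $\kappa=0$.

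Given $\mathcal W$, the query $Q_n$ equals $\star$ with probability $\kappa/N$. It equals a vector $\mu$ with probability
$$(1-\xi)\,\nu_{\mathcal W}(\mu)+\kappa(1-1/N)\,\rho_{\mathcal W}(\mu)=(1-\kappa/N)\,p(\mu).$$
Neither probability depends on $\mathcal W$.

*Recoverability.* If some query is $\star$, the user receives $X$. Otherwise the protocol is in the main mode, and (G2) holds. Put $u_n=\mu_n-\mu_N\in\mathcal C$ for $n<N$, and consider the lattice
$$\mathcal L=\Big\{k\in\mathbb Z^{N-1}:\ \sum_{n<N}k_nu_n=0\text{ in }\mathbb F_q^K\Big\}.$$
Appending $k_N=-\sum_{n<N}k_n$ and applying (G2) shows that every nonzero $k\in\mathcal L$ has $\|k\|_\infty>r$. The map $k\mapsto\sum_{n<N}k_nu_n$ is thus injective on $\{0,\dots,\lfloor r\rfloor\}^{N-1}$, a set of more than $r^{N-1}>q^{L-1}$ points. It follows that the $u_n$ span $\mathcal C$ and that $\mathcal L$ has determinant $q^L$.

Minkowski's second theorem [16, Ch. VIII] states that the product of the successive minima of a lattice, in the sup norm, is at most its determinant. All successive minima of $\mathcal L$ exceed $r$. Hence $\mathcal L$ contains $N-1$ vectors, linearly independent over $\mathbb R$, of sup norm at most $q^L/r^{N-2}=r'$.

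Suppose that two databases produce the same answers, and let $\Delta\in\mathbb F_q^K$ be any column of their difference. By Step 4, $\mu_n\Delta\equiv e_n\pmod q$ for integers $e_n$ with $|e_n|<q/M$. This also holds when $\mu_n=0$. For each of the $N-1$ short vectors $k\in\mathcal L$, the integer
$$\sum_{n<N}k_n(e_n-e_N)$$
is divisible by $q$ and has absolute value less than $2Nr'q/M\le q$. It is therefore zero. By linear independence, $e_n=e_N$ for all $n$, so $u_n\Delta=0$ for all $n<N$. Since the $u_n$ span $\mathcal C$, we get $V\Delta_{\mathcal W}=0$. The answers therefore determine the demand.

*Rate.* A query is $\star$, zero, or a nonzero vector, and $p(0)=N^{-\theta}$. Conditioning on these three cases gives
$$H(A_n)\le\log_23+(1-N^{-\theta})\,S\log_2M+\frac\kappa N\,KB.$$
As $q\to\infty$, we have $\log M/\log q\to L/(N-1)$, and $\kappa\to0$ by Lemma 6. Hence
$$\frac{\sum_nH(A_n)}{LB}\le\frac{N}{N-1}\,(1-N^{-\theta})+o(1).\qquad∎$$

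Lemma 7 gives (2) and completes the proof of Theorem 2.
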